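# When complete cases are indispensable: assumption-lean binary regression with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are missing completely at random and their distribution is unknown, linear and logistic regression both admit estimators that make good use of incomplete records. Ray Choudhury, Verchand, Samworth and Pananjady established this for the logistic model and asked whether it extends to general nonlinear regression. We determine how far it extends, for every analytic link in fixed dimension.

The answer depends on the *rank* $\ell$ of the link, the least number of distinct exponentials needed to write it as a ratio of exponential polynomials. If covariate $j$ is observed independently with probability $q_j$, the minimax sample complexity is $(\prod_j q_j)^{-(1-1/\ell)}$, up to constants and a power of $\min_j q_j$ that does not grow with the dimension. The only possible exponents are thus $0,\frac12,\frac23,\frac34,\ldots$ and $1$, and all of them occur. The probit, complementary log-log and Student-$t$ links have infinite rank. For these links, deleting one entry from each record destroys identifiability, and complete-case analysis is minimax rate-optimal under every missing-completely-at-random mechanism. Our lower bound is local: it holds around every parameter with nonzero coordinates and every covariate density bounded above and below on a box.

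## 1 Introduction

Consider a response $Y\in\{0,1\}$ and covariates $X\in\mathbb R^d$ satisfying

$$
\mathbb P(Y=1\mid X)=F(X^\top\theta^\star), \tag{1}
$$

where the link $F$ is known and the law of $X$ is not. Suppose that entries of $X$ are missing completely at random (MCAR). One can discard all incomplete records, but if each entry survives independently with probability $q$, this multiplies the required sample size by $q^{-d}$.

For a linear link, pairs of covariates suffice, and the factor drops to $q^{-2}$. For the logistic link $\sigma(s)=1/(1+e^{-s})$, Ray Choudhury et al. (2026) use an estimating equation that factorizes over coordinates, and prove upper and lower bounds that agree up to constants in the exponent. They leave open the extension to other nonlinear models and to broader missingness mechanisms. Their factorization depends on the identity $e^{u+v}=e^ue^v$, and one might hope to find a substitute for other links. We show that, in fixed dimension, no substitute exists.

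### 1.1 A motivating example

Let $d\ge4$, and delete one uniformly chosen covariate from each record. Split the coordinates into two nearly equal blocks $B$ and $B^c$. Under the logistic link, conditioning on $X$ gives

$$
\mathbb E\big[X(1-Y)\exp(X_B^\top\theta^\star_B)\big]=\mathbb E\big[XY\exp(-X_{B^c}^\top\theta^\star_{B^c})\big]. \tag{2}
$$

Each coordinate of either side involves at most $\lceil d/2\rceil+1\le d-1$ covariates. Both sides can therefore be estimated, and Theorem 2 below recovers $\theta^\star$ at the parametric rate.

Now use the probit link, which is usually treated as interchangeable with the logistic one. Theorem 4 shows that $\theta^\star$ is then not identified, in any dimension. For example, let $X$ be uniform on a cube and let $\theta^\star$ have no zero coordinate. Then *every* parameter close enough to $\theta^\star$ produces exactly the same observed data under a slightly different covariate density. This leads to our main question:

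> *For which links can incomplete records replace complete ones, and how much can they save?*

### 1.2 Contributions and organization

1. **A lower bound for every link and every MCAR mechanism.** For a link of rank $\ell$, a collection of missingness patterns carries no local information about $\theta^\star$ unless $\ell$ of its missing sets are pairwise disjoint or one of them is empty (Theorems 3 and 4).

2. **A nearly matching estimator.** Whenever the rank is finite, we construct an estimating equation by assigning one exponential to each of $\ell$ blocks of coordinates (Theorem 2).

3. **A classification.** Complete-case analysis is rate-optimal in all dimensions exactly when the rank is infinite (Corollary 5). With independent masks, the rank determines the leading exponent of the sample complexity (Corollary 6).

For a common observation probability $q\to0$, at fixed dimension and fixed small accuracy, the results are as follows. The $O(1)$ terms are bounded uniformly in $d$.

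| Link | Rank | Sample complexity |
|---|---|---|
| Rational, including linear | $1$ | $q^{-O(1)}$ |
| Logistic, $\sigma$ | $2$ | $q^{-d/2-O(1)}$ |
| Angular, $(1+\sin s)/2$ | $3$ | $q^{-2d/3-O(1)}$ |
| Skewed logistic $\sigma^a$, integer $a\ge1$ | $a+1$ | $q^{-ad/(a+1)-O(1)}$ |
| Probit, complementary log-log, Student-$t$, $\sigma^a$ with $a>0$ not an integer | $\infty$ | $q^{-d}$ |

The constants in our lower bounds depend on $d$ and are not explicit. The results therefore concern identification and the dependence on $n$ and the missingness mechanism. They do not describe the limit $d\to\infty$ at fixed $q$.

Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 discusses open questions. Two supporting arguments appear in the appendices.

### 1.3 Related work

**Estimation without a covariate model.** Loh and Wainwright (2012) treat linear regression. The closest work to ours is Ray Choudhury et al. (2026), whose model class and stochastic approximation analysis we adopt. Goel et al. (2019) use a related factorization for Ising models, and Huang and Wang (2001) clear the logistic denominator by reweighting in a measurement error problem. Genans and Scornet (2026) reduce gradient bias for general losses by extrapolation. General efficiency theory typically assumes that complete cases have positive probability (Robins et al., 1994; Berrett, 2024). With Gaussian covariates, the probit model is preserved by marginalization (Muller et al., 2025), which makes its behavior under an unknown covariate law notable.

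**Lower bounds.** For the logistic link, fixed $d$ and $q\to0$, the bounds of Ray Choudhury et al. (2026) place the penalty between $q^{-cd}$ and $q^{-d}$. Their lower bound assumes homogeneous independent masks. It uses the majority function to hide a perturbation from records that miss more than half of certain coordinates, and it suggested the question studied here. Bullins et al. (2016) obtain impossibility results for the absolute and hinge losses when the number of visible attributes is capped. Kou et al. (2026) determine the cost of erasures for margin halfspaces, and note that $\Omega(q^{-d})$ samples are needed without a margin. Their example uses a discontinuous link and a vanishing margin, whereas our links are analytic and our signals bounded. Caramanis et al. (2026) prove exponential lower bounds caused by missingness that is not at random.

**Identification and functional equations.** Cross and Manski (2002) study partial identification of a regression from marginals. The duality between marginals and sums of lower-dimensional functions is classical; see Berrett and Samworth (2023) for its use with missing data. In fixed-effects panel models, logistic links and their generalizations by sums of exponentials also play an exceptional role (Chamberlain, 2010; Davezies et al., 2023). The last step of our proof adapts the classical fact that finite-dimensional translation-invariant spaces consist of exponential polynomials (Anselone and Korevaar, 1964).

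### 1.4 Notation

We write $[d]=\{1,\ldots,d\}$, $x_S=(x_j)_{j\in S}$ and $S^c=[d]\setminus S$. The Euclidean norm is $\|\cdot\|$. A *box* is a product of compact intervals of positive length. Blocks of a partition may be empty. We use the conventions $1/0=\infty$ and $1/\infty=0$. Positive constants $c,C$ may change between occurrences.

## 2 Methodology and main results

Fix $R>0$. A *link* is a real-analytic function $F$ on an open interval $I\supset[-R,R]$, with $0<F<1$ and $F'>0$ on $[-R,R]$. Fix $d\ge1$ and $0<\mu<1/d$, and let

$$
\mathcal P_\mu=\{\mathsf{Law}(X):X\in\mathbb R^d,\ \|X\|\le1,\ \mathbb E[XX^\top]\succeq\mu I_d\},
\qquad \Theta_R=\{\theta\in\mathbb R^d:\|\theta\|\le R\}.
$$

The mask $M\in\{0,1\}^d$ is independent of $(X,Y)$. Its law is known but arbitrary, so its coordinates may be dependent. We observe $n$ independent copies of $(Y,M,M\odot X)$, where $\odot$ is the entrywise product. Write

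$$
\pi(S)=\mathbb P(M_j=1\text{ for all }j\in S),\qquad \pi_{\rm cc}=\pi([d]).
$$

The minimax risk and sample complexity are

$$
\mathfrak R_n=\inf_{\widehat\theta}\sup_{P_X\in\mathcal P_\mu,\ \theta^\star\in\Theta_R}\mathbb E\|\widehat\theta-\theta^\star\|^2,
\qquad N(\varepsilon)=\inf\{n\ge1:\mathfrak R_n\le\varepsilon\}.
$$

A *representation* of $F$ of *type* $\mathbf D=(D_1,\ldots,D_\ell)$ is an identity $HF=G$ on $I$, where

$$
H(s)=\sum_{i=1}^\ell H_i(s)e^{c_is}\not\equiv0,\qquad G(s)=\sum_{i=1}^\ell G_i(s)e^{c_is}. \tag{3}
$$

Here the *frequencies* $c_i\in\mathbb C$ are distinct, and $H_i,G_i$ are complex polynomials of degree at most $D_i\ge0$. The *rank* $\ell(F)$ is the least possible $\ell$, and is infinite if there is no representation. A representation is *regular* if $H$ has no zero in $[-R,R]$. It is *positive* if its frequencies are real and $H>0$ on $[-R,R]$.

**Lemma 1.** *The ranks in the table of Section 1.2 are correct, with $R<\pi/2$ for the angular link. For integer $a\ge1$, the link $\sigma^a$ has a positive representation of type $(0,\ldots,0)$ with $a+1$ frequencies.*

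The proof is in Appendix B. The link and the mask interact through the quantity

$$
\pi_{\mathbf D}=\max_{B_1\sqcup\cdots\sqcup B_\ell=[d]}\ \min_{i\in[\ell]}\ \min_{T\subseteq[d],\,|T|\le D_i}\pi(B_i^c\cup T). \tag{4}
$$

In words, we partition the coordinates into $\ell$ blocks. For each block $B_i$, we ask to see everything outside it together with any $D_i$ further coordinates. We write $\mathbf D+K$ for $(D_1+K,\ldots,D_\ell+K)$.

### 2.1 Distribution-free estimation via blockwise cancellation

Fix a representation and a partition $B_1,\ldots,B_\ell$. For $\theta\in\Theta_R$ and $\|x\|\le1$, put

$$
t_j=\theta_jx_j,\qquad s=\sum_jt_j,\qquad z=\sum_{i=1}^\ell c_i\sum_{j\in B_i}t_j,\qquad \bar c=\max_i|c_i|.
$$

Then $\sum_j|t_j|\le R$ and $|z|\le\bar cR$. The choice of $z$ ensures that $e^{c_is-z}$ does not depend on $x_{B_i}$. Multiplying $G(s)-yH(s)$ by $e^{-z}$ therefore removes one block from each exponential.

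The resulting weight $e^{-z}H(s)$ need not be positive, so we correct it by a polynomial $\varphi(s,z)$. For a positive representation, take $\varphi=1$. Otherwise write $H=\zeta H_0$, where $\zeta$ is the real monic polynomial whose roots are the zeros of $H$ in $[-R,R]$, with multiplicity. By the Weierstrass and Taylor theorems, there are complex polynomials $\varphi_1,\varphi_2$ with

$$
|\varphi_1(s)H_0(s)-1|\le\tfrac15\quad(s\in[-R,R]),\qquad
|\varphi_2(z)e^{-z}-1|\le\tfrac15\quad(|z|\le\bar cR).
$$

In this case take $\varphi=\zeta(s)\varphi_1(s)\varphi_2(z)$. In both cases define

$$
w_\theta(x)=\operatorname{Re}\{\varphi(s,z)e^{-z}H(s)\},\qquad
\psi_\theta(x,y)=x\,w_\theta(x)\{F(s)-y\}. \tag{5}
$$

In the second case $w_\theta(x)\ge\zeta(s)^2/2$. Hence, for every regular representation, $w_\theta\ge w_0$ for a constant $w_0>0$. Set $K=1+\deg\varphi$. If the representation is not regular, increase $K$ if necessary so that $K\ge2+2\deg\zeta$. Both $w_0$ and $K$ depend only on the representation and $R$. From now on, we use a partition attaining $\pi_{\mathbf D+K}$.

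Expand into monomials in $t=(t_1,\ldots,t_d)$:

$$
\varphi(s,z)\{G_i(s)-yH_i(s)\}=\sum_{|\beta|\le D_i+K-1}a_{i,\beta}(y)\,t^\beta.
$$

Since $HF=G$, we have

$$
[\psi_\theta(x,y)]_j=\operatorname{Re}\sum_{i,\beta}x_j\,a_{i,\beta}(y)\,t^\beta e^{c_is-z}. \tag{6}
$$

The $(i,\beta)$ term involves only the covariates in $S=B_i^c\cup\operatorname{supp}(\beta)\cup\{j\}$. Multiply that term by $\mathbf 1\{S\text{ is observed}\}/\pi(S)$, and call the resulting vector $\widehat\psi_\theta$. It is computable from the observed record in time polynomial in $d$.

For a regular representation, start at any $\widehat\theta^{(0)}\in\Theta_R$ and use a fresh record at each step of

$$
\widehat\theta^{(k+1)}=\Pi_{\Theta_R}\Big\{\widehat\theta^{(k)}-\frac{\widehat\psi_{\widehat\theta^{(k)}}}{\alpha(k+2)}\Big\},
\qquad \alpha=\mu w_0\min_{[-R,R]}F', \tag{7}
$$

where $\Pi_{\Theta_R}$ is Euclidean projection.

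### 2.2 Upper bounds on the risk

**Theorem 2.** *Let $F$ be a link and let the mask law be arbitrary.*

*(a) A complete-case estimator has risk at most $C/(n\mu^2\pi_{\rm cc})$, where $C$ depends only on $F$ and $R$.*

*(b) If $F$ has a regular representation of type $\mathbf D$, then the iteration (7) satisfies*

$$
\mathbb E\|\widehat\theta^{(n)}-\theta^\star\|^2\le\frac{C}{n\mu^2\,\pi_{\mathbf D+K}}.
$$

*Here $C$ and $K$ depend only on the representation and $R$, and $K=1$ for a positive representation.*

*(c) If $F$ has any representation of type $\mathbf D$, then for every $\varepsilon>0$,*

$$
\mathfrak R_n\le\varepsilon+\frac{C_\varepsilon}{n\,\pi_{\mathbf D+K}},
$$

*where $C_\varepsilon$ does not depend on $n$ or on the mask law.*

All the named finite-rank links in the table are covered by part (b). Part (c) handles quotients with removable singularities, such as multiples of $(e^s-1)/s$.

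### 2.3 A minimax lower bound

Let $\pi_F$ be the largest value of $\pi_{\mathbf D}$ over all types of representations of $F$. If there is no representation, set $\pi_F=\pi_{\rm cc}$. In either case $\pi_F\ge\pi_{\rm cc}$.

**Theorem 3.** *There is $c=c(F,R,d,\mu)>0$ such that, for every $n\ge1$ and every mask law,*

$$
\mathfrak R_n\ge c\min\Big\{1,\frac1{n\pi_F}\Big\}.
$$

The observation probabilities in Theorems 2 and 3 differ only by the $K$ extra coordinates in (4).

Theorem 3 follows from an exact non-identification result. Let $\mathcal B$ be a family of subsets of $[d]$ that is closed under taking supersets. We regard its members as sets of missing coordinates. Call $\mathcal B$ *blind for $F$* if $\varnothing\notin\mathcal B$ and there do not exist a representation of type $\mathbf D$ and pairwise disjoint sets $B_1,\ldots,B_\ell$ such that

$$
B_i\setminus T\in\mathcal B\qquad\text{for all }i\in[\ell]\text{ and all }|T|\le D_i. \tag{8}
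$$

In particular, such a family of nonempty sets is blind if it does not have $\ell(F)$ pairwise disjoint members. When the rank is infinite, the family of all nonempty sets is blind.

**Theorem 4.** *Let $\mathcal B$ be blind for $F$. Let $p$ be a probability density on a box $\mathcal X$ in the unit ball, bounded above and away from zero. Let $\theta\in\Theta_R$ have no zero coordinate, and put $f(x)=F(x^\top\theta)$.*

*There are $\eta,C>0$ with the following property. For every measurable $\tilde f:\mathcal X\to[0,1]$ with $\|\tilde f-f\|_\infty\le\eta$, there is a probability density $\tilde p$ on $\mathcal X$ such that:*

*(a) $\|\tilde p/p-1\|_\infty\le C\|\tilde f-f\|_\infty$;*

*(b) for every $B\in\mathcal B$, the law of $(Y,X_{B^c})$ under covariate density $\tilde p$ and regression function $\tilde f$ equals its law under $p$ and $f$.*

Taking $\tilde f(x)=F(x^\top\tilde\theta)$ gives the probit claim of Section 1.1. Combining the upper and lower bounds gives the classification.

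**Corollary 5.** *A link has infinite rank if and only if, for every $d$ and $\mu\in(0,1/d)$,*

$$
\mathfrak R_n\asymp\min\Big\{1,\frac1{n\pi_{\rm cc}}\Big\}
$$

*uniformly over $n$ and all mask laws. In particular, this rate holds for the probit, complementary log-log and Student-$t$ links.*

**Corollary 6.** *Let $\ell=\ell(F)$. Suppose the $M_j$ are independent with means $q_j\in(0,1]$, and put $q_{\min}=\min_jq_j$.*

*(a) There is $K'=K'(F,R)$, equal to zero when $\ell=\infty$, such that for every $d$, $\mu$ and sufficiently small $\varepsilon>0$,*

$$
c\Big(\prod_jq_j\Big)^{-(1-1/\ell)}\le N(\varepsilon)\le C\,q_{\min}^{-K'}\Big(\prod_jq_j\Big)^{-(1-1/\ell)}.
$$

*The constants $c,C$ do not depend on $q_1,\ldots,q_d$.*

*(b) Suppose $F$ has a positive representation of type $(0,\ldots,0)$ with $\ell$ frequencies, as $\sigma^{\ell-1}$ does. If $\ell$ divides $d$ and all $q_j=q$, then uniformly over $n$ and $q$,*

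$$
\mathfrak R_n\asymp\min\Big\{1,\frac1{n\,q^{\,d-d/\ell+1}}\Big\}.
$$

Part (b) shows that the extra coordinate in Theorem 2(b) cannot be removed in general.

## 3 Proof of the upper bound

### 3.1 Preliminaries

We may assume $\pi_{\mathbf D+K}>0$. Write $\Psi(\theta)=\mathbb E\,\psi_\theta(X,Y)$.

**Lemma 7.** *For a regular representation and every $\theta\in\Theta_R$:*

*(a) $\langle\Psi(\theta),\theta-\theta^\star\rangle\ge\alpha\|\theta-\theta^\star\|^2$;*

*(b) $\mathbb E\,\widehat\psi_\theta=\Psi(\theta)$ and $\mathbb E\|\widehat\psi_\theta\|^2\le C/\pi_{\mathbf D+K}$.*

*Proof.* With $s=X^\top\theta$ and $s^\star=X^\top\theta^\star$, conditioning on $X$ gives

$$
\langle\Psi(\theta),\theta-\theta^\star\rangle=\mathbb E\big[w_\theta(X)(s-s^\star)\{F(s)-F(s^\star)\}\big]. \tag{9}
$$

Part (a) follows from $w_\theta\ge w_0$, the mean value theorem and $\mathbb E[XX^\top]\succeq\mu I_d$.

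Given $(X,Y)$, each inverse-probability weight has mean one and $L^2$ norm $\pi(S)^{-1/2}\le\pi_{\mathbf D+K}^{-1/2}$. In particular, $\widehat\psi_\theta$ is unbiased.

Next, $\sum_\beta|a_{i,\beta}(y)t^\beta|$ is bounded independently of $d$. To see this, take the polynomial $\varphi\cdot(G_i-yH_i)$ in $(s,z)$, replace its coefficients by their moduli, and evaluate it at $(R,\bar cR)$. Also $|e^{c_is-z}|\le e^{2\bar cR}$. Minkowski's inequality applied to (6) now gives

$$
\mathbb E\big([\widehat\psi_\theta]_j^2\mid X,Y\big)\le CX_j^2/\pi_{\mathbf D+K}.
$$

Summing over $j$ proves (b). ∎

### 3.2 Proof of Theorem 2

We use the standard stochastic approximation recursion (Nemirovski et al., 2009). Let $r_k=\mathbb E\|\widehat\theta^{(k)}-\theta^\star\|^2$, and let $v$ be the second-moment bound of Lemma 7. Since projection is nonexpansive, that lemma gives

$$
r_{k+1}\le\frac{k}{k+2}\,r_k+\frac{v}{\alpha^2(k+2)^2}.
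$$

Thus $(k+1)(k+2)r_{k+1}\le k(k+1)r_k+v/\alpha^2$. Summing yields $r_n\le v/\{\alpha^2(n+1)\}$, which proves (b).

For (a), repeat the argument with $w_\theta=1$ and

$$
\widehat\psi_\theta=\frac{\mathbf 1\{\text{the record is complete}\}}{\pi_{\rm cc}}\,X\{F(X^\top\theta)-Y\},
$$

for which one may take $v=1/\pi_{\rm cc}$. Part (c) is proved in Appendix A. ∎

## 4 Proof of the lower bound

The identity (2) exists because there is a weight $h$ such that both $h$ and $hF$ are sums of functions that omit some coordinates. We show that a blind family admits no such weight, and that this can be certified on a finite grid. Linear duality then produces the indistinguishable models.

A *grid* is a product $A=A_1\times\cdots\times A_d$ of nonempty, possibly infinite, collections of real numbers. A factor may list the same number more than once, and the copies then count as different points. For a point $x$, we write $A+x$ for the grid obtained by appending $x_j$ to $A_j$ for every $j$.

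Let $V_{\mathcal B}(A)$ be the space of complex functions on $A$ of the form $\sum_{B\in\mathcal B}h_B$, where $h_B$ does not depend on the coordinates in $B$. For a shift $b$, define

$$
W_{\mathcal B}(A;b)=\Big\{h\in V_{\mathcal B}(A):\ h(x)\,F\Big(b+\sum_jx_j\Big)\in V_{\mathcal B}(A)\Big\}.
$$

Membership in either space is preserved by restriction to a subgrid.

**Proposition 8.** *Let $\mathcal B$ be blind for $F$. Let $\mathcal X=\prod_j\mathcal X_j$ be a box and $\Lambda\subset\mathbb R$ a compact set with $\Lambda+\sum_j\mathcal X_j\subset I$. There is a finite grid $A$ in $\mathcal X$, without repetitions, such that*

$$
W_{\mathcal B}(A';b)=\{0\}
$$

*for every $b\in\Lambda$ and every grid $A'$ in $\mathcal X$ that contains $A$.*

We prove the proposition in Section 4.1 and deduce Theorem 4 in Section 4.2. First we show that Theorem 4 implies the minimax bound.

**Proof of Theorem 3.** Let

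$$
\mathcal B=\{B\subseteq[d]:\pi(B^c)>\pi_F\}.
$$

This family is closed under supersets and does not contain $\varnothing$. If disjoint sets satisfied (8), we could enlarge $B_1$ to obtain a partition that still satisfies (8). Since $(B_i\setminus T)^c=B_i^c\cup T$, this would give $\pi_{\mathbf D}>\pi_F$. Hence $\mathcal B$ is blind. Moreover,

$$
\mathbb P(\text{the missing set is not in }\mathcal B)\le\sum_{B\notin\mathcal B}\pi(B^c)\le2^d\pi_F. \tag{10}
$$

Choose a symmetric density on $[-d^{-1/2},d^{-1/2}]$ that is bounded above and away from zero and has variance greater than $\mu$. Let $p$ be its $d$-fold product. Fix $\theta$ with nonzero coordinates and $\|\theta\|<R$. Take $\tilde\theta$ at distance $\delta$ from $\theta$, and apply Theorem 4 to $\tilde f(x)=F(x^\top\tilde\theta)$.

For all $\delta$ below some $\delta_0>0$, we have $\tilde p\in\mathcal P_\mu$ and $\tilde\theta\in\Theta_R$. Since $F$ is bounded away from zero and one, the complete-data likelihood ratio is within $C\delta$ of one. There are finitely many possible families $\mathcal B$, so $C$ and $\delta_0$ can be chosen independently of the mask law.

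Given the mask, the observed likelihood ratio is a conditional expectation of the complete-data ratio. It is therefore also within $C\delta$ of one, and it equals one when the missing set lies in $\mathcal B$. By (10), the observed laws $Q,\tilde Q$ satisfy

$$
\chi^2(\tilde Q^{\otimes n},Q^{\otimes n})\le\exp(C^22^dn\pi_F\delta^2)-1.
$$

Take $\delta^2=c\min\{1,1/(n\pi_F)\}$ with $c$ small. The total variation distance is then at most $1/2$, and Le Cam's two-point inequality gives $\mathfrak R_n\ge\delta^2/16$. ∎

### 4.1 Proof of Proposition 8

Call $T\subseteq[d]$ a *transversal* if it meets every member of $\mathcal B$. Since $\mathcal B$ is closed under supersets, this is equivalent to $T^c\notin\mathcal B$. For grid points $x,y$, define

$$
\Delta_Th(x,y)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}h(x_U,y_{U^c}).
$$

**Lemma 9.** *A function $h$ lies in $V_{\mathcal B}(A)$ if and only if $\Delta_Th\equiv0$ for every transversal $T$. For a smooth function on a box, this is equivalent to $\partial_Th\equiv0$ for every transversal, where $\partial_T=\prod_{j\in T}\partial_j$.*

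*Proof.* If $T$ meets $B$, then $\Delta_T$ annihilates functions that do not depend on $x_B$. Conversely, fix $y$. By inclusion–exclusion,

$$
h(x)=\sum_{T\subseteq[d]}\Delta_Th(x,y).
$$

The term indexed by $T$ depends only on $x_T$. If the transversal terms vanish, every remaining term has $T^c\in\mathcal B$, so $h\in V_{\mathcal B}(A)$. For smooth $h$, the difference $\Delta_Th$ is an iterated integral of $\partial_Th$, which gives the last assertion. ∎

We prove the proposition by induction on $d$. When $d=0$, the grid is a single point and blindness forces $\mathcal B$ to be empty. Thus $V_{\mathcal B}=\{0\}$.

Now let $d\ge1$. For each $j$, the family

$$
\mathcal B_{-j}=\{B\in\mathcal B:j\notin B\}
$$

is closed under supersets within $[d]\setminus\{j\}$. It is blind there, because it is contained in $\mathcal B$. Apply the induction hypothesis to $\mathcal B_{-j}$, the box $\prod_{i\ne j}\mathcal X_i$ and the shifts $\Lambda+\mathcal X_j$. Choose a finite grid $A^0$ in $\mathcal X$, without repetitions, such that for every $j$ the product $\prod_{i\ne j}A_i^0$ contains the grid so obtained. We abbreviate $W_{\mathcal B}$ to $W$.

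#### 4.1.1 Finitely many values determine a solution

**Claim 1.** *Let $b\in\Lambda$, and let $A'\supseteq A^0$ be a grid in $\mathcal X$. If $h\in W(A';b)$ vanishes on $A^0$, then $h=0$.*

*Proof.* Put

$$
A^{(j)}=A'_1\times\cdots\times A'_j\times A^0_{j+1}\times\cdots\times A^0_d.
$$

Suppose that $h$ vanishes on $A^{(j-1)}$, and let $E$ be the product of the factors of $A^{(j)}$ other than the $j$-th. Fix $a_0\in A^0_j$ and $a\in A'_j$. On $E$ we have

$$
h(\cdot,a)=h(\cdot,a)-h(\cdot,a_0).
$$

In a decomposition $h=\sum_Bh_B$, the terms with $j\in B$ cancel from this difference. Hence $h(\cdot,a)\in V_{\mathcal B_{-j}}(E)$.

The same reasoning applies to $h(x)F(b+\sum_ix_i)$, which also vanishes on $A^{(j-1)}$. Therefore $h(\cdot,a)\in W_{\mathcal B_{-j}}(E;b+a)$, and this space is zero by the choice of $A^0$. So $h$ vanishes on $A^{(j)}$. Repeating for $j=1,\ldots,d$ proves the claim. ∎

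**Claim 2.** *For $b\in\Lambda$, the space $W(\mathcal X;b)$ is finite-dimensional and consists of smooth functions.*

*Proof.* By Claim 1, restriction to $A^0$ is injective, so the dimension is finite.

Fix $h\in W(\mathcal X;b)$. For $x\in\mathcal X$, let $u(x)$ be the array of values of $h$ on $A^0+x$. Because repetitions are allowed, its index set does not depend on $x$. The array has prescribed values on $A^0$ and satisfies the difference equations of Lemma 9 that define $W(A^0+x;b)$. Together these form a linear system

$$
L(x)u(x)=v,
$$

where $v$ is constant and $L(x)$ is a real matrix, smooth in $x$. Claim 1 says that $L(x)$ is injective for every $x\in\mathcal X$. Hence $u=(L^\top L)^{-1}L^\top v$ is smooth, and $h(x)$ is one of its entries. ∎

#### 4.1.2 A nonzero solution forces a representation

**Claim 3.** *For $b\in\Lambda$, we have $W(\mathcal X;b)=\{0\}$.*

*Proof.* The operators $\partial_j-\partial_d$ commute with every $\partial_T$ and with multiplication by $F(b+\sum_ix_i)$. By Lemma 9 and Claim 2, they form a commuting family on the finite-dimensional complex space $W(\mathcal X;b)$. If this space is nonzero, they have a common eigenvector $h\ne0$. Write

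$$
(\partial_j-\partial_d)h=-\gamma_jh,\qquad \gamma_d=0.
$$

Every $\partial_j-\partial_d$ annihilates $e^{\sum_j\gamma_jx_j}h$, so this function is constant on each convex section $\{x\in\mathcal X:\sum_jx_j=\text{const}\}$. Thus

$$
h(x)=e^{-\sum_j\gamma_jx_j}\,H\Big(b+\sum_jx_j\Big)
$$

for a smooth function $H\not\equiv0$ on the interval $b+\sum_j\mathcal X_j$. Put $G=HF$. For every transversal $T$, Lemma 9 gives

$$
\prod_{j\in T}\Big(\frac{\mathrm d}{\mathrm ds}-\gamma_j\Big)H=0,\qquad
\prod_{j\in T}\Big(\frac{\mathrm d}{\mathrm ds}-\gamma_j\Big)G=0.
$$

There is at least one transversal, namely $[d]$, because $\varnothing\notin\mathcal B$. Let $g(u)$ be the monic greatest common divisor of the polynomials $\prod_{j\in T}(u-\gamma_j)$ over all transversals. By Bézout's identity, $g(\mathrm d/\mathrm ds)$ annihilates $H$ and $G$. Since $H\not\equiv0$, the polynomial $g$ is nonconstant. Factor it as

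$$
g(u)=\prod_{i=1}^\ell(u-c_i)^{D_i+1},
$$

with distinct $c_i$. Solving the differential equation shows that $H$ and $G$ have the form (3). By analyticity, $HF=G$ holds on all of $I$. So $F$ has a representation of type $\mathbf D$.

The sets $B_i=\{j:\gamma_j=c_i\}$ are pairwise disjoint. By the definition of $g$, every transversal contains at least $D_i+1$ elements of $B_i$. If $|T|\le D_i$, then $B_i^c\cup T$ is therefore not a transversal, which means that $B_i\setminus T\in\mathcal B$. This is (8), and it contradicts blindness. ∎

#### 4.1.3 Returning to a finite grid

Fix $b\in\Lambda$. Among finite grids in $\mathcal X$ that contain $A^0$ and have no repetitions, choose $A^b$ to minimize $\dim W(A^b;b)$. For any larger such grid $A'$, the restriction map

$$
W(A';b)\longrightarrow W(A^b;b)
$$

is injective by Claim 1, and hence bijective by minimality.

Each element of $W(A^b;b)$ thus extends uniquely to every larger finite grid. By uniqueness the extensions are consistent, so they define a function on $\mathcal X$. Each equation in Lemma 9 involves finitely many points, so this function lies in $W(\mathcal X;b)$. Claim 3 now gives $W(A^b;b)=\{0\}$.

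This equality says that a finite matrix, continuous in the shift, is injective. Consequently $W(A^b;b')=\{0\}$ for all $b'$ near $b$. By Claim 1, for such $b'\in\Lambda$ the same holds for every grid in $\mathcal X$ containing $A^b$. Cover $\Lambda$ by finitely many of these neighborhoods, and let $A$ be the coordinatewise union of the corresponding grids. This completes the induction. ∎

### 4.2 Proof of Theorem 4

If $\mathcal B$ is empty, take $\tilde p=p$. Otherwise, rescale coordinate $j$ by $\theta_j\ne0$ and apply Proposition 8 with $\Lambda=\{0\}$. In the original coordinates, this gives a finite grid $A$ in $\mathcal X$ with the following property: for every $x\in\mathcal X$, the only $h$ with $h,fh\in V_{\mathcal B}(A+x)$ is $h=0$.

**A finite linear system.** Index $A+x$ by $\Gamma=\prod_j\{0,1,\ldots,|A_j|\}$, where $0$ labels the appended entry. Let $V\subseteq\mathbb R^\Gamma$ be the space of real arrays in $V_{\mathcal B}(A+x)$. It depends only on $\Gamma$ and $\mathcal B$.

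Let $\tilde A$ be a grid in $\mathcal X$ obtained by moving each entry of each $A_j$ by at most $\eta$. Denote the points of $\tilde A+x$ by $(\xi_\gamma)_{\gamma\in\Gamma}$, so that $\xi_0=x$. Consider the map

$$
L:V\times V\to\mathbb R^\Gamma,\qquad L(v,w)_\gamma=v_\gamma+\tilde f(\xi_\gamma)w_\gamma.
$$

When $\tilde A=A$ and $\tilde f=f$, this map is injective for every $x$. Indeed, $v+fw=0$ implies $w,fw\in V$, so $w=0$ and then $v=0$.

By compactness of $\mathcal X$, the least singular value in this case is at least some $2c_0>0$, uniformly in $x$. By uniform continuity of $f$, it remains at least $c_0$ for all admissible $\tilde A$ and $\tilde f$ once $\eta$ is small.

It follows that there is $\lambda\in\mathbb R^\Gamma$ with $\|\lambda\|\le1/c_0$ and

$$
\sum_{\gamma\in\Gamma}\lambda_\gamma\{v_\gamma+\tilde f(\xi_\gamma)w_\gamma\}=w_0
\qquad\text{for all }v,w\in V, \tag{11}
$$

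where $w_0$ here denotes the entry of $w$ at the index of $x$. We take the solution of least norm, which is measurable in $(x,\tilde A)$.

**Averaging over grids.** Draw $X\sim p$. Independently, draw the entries of $\tilde A$ independently of one another, each uniform on the part of $\mathcal X_j$ within $\eta$ of the corresponding entry of $A_j$. Taking $x=X$ above, define the signed measure

$$
\nu=\mathbb E\Big[\{f(X)-\tilde f(X)\}\sum_{\gamma\in\Gamma}\lambda_\gamma\,\delta_{\xi_\gamma}\Big].
$$

Each $\xi_\gamma$ consists of some coordinates of $X$ together with independent uniform variables, so it has a bounded density. Hence $\nu$ has a density $u$ with $\|u\|_\infty\le C\|\tilde f-f\|_\infty$.

Set $\tilde p=p+u$. Since $p$ is bounded away from zero, part (a) holds. Keeping the law of $\tilde A$ fixed, we reduce the allowed size of $\|\tilde f-f\|_\infty$ so that $\tilde p\ge p/2$.

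Now let $B\in\mathcal B$, and let $v,w$ be bounded measurable functions of $x_{B^c}$. Their values on $\tilde A+X$ form arrays in $V$. By (11),

$$
\int(v+\tilde fw)\,\mathrm d\nu=\int(f-\tilde f)\,w\,p,
$$

and therefore

$$
\int(v+\tilde fw)\,\tilde p=\int(v+fw)\,p.
$$

Taking $v=1$ and $w=0$ shows that $\tilde p$ has mass one. In general, the identity says that $\mathbb E[v(X_{B^c})+Yw(X_{B^c})]$ is the same under the two models. As $Y$ is binary, this proves (b). ∎

### 4.3 Proofs of the corollaries

**Proof of Corollary 5.** If the rank is infinite, combine Theorem 2(a), Theorem 3 and the trivial bound $\mathfrak R_n\le R^2$.

Conversely, suppose that $F$ has a representation of type $(D_1,\ldots,D_\ell)$. Take $d=\sum_i(D_i+K+1)$, and delete one uniformly chosen entry from each record. Then $\pi_{\rm cc}=0$, whereas blocks of sizes $D_i+K+1$ show that $\pi_{\mathbf D+K}\ge1/d$. By Theorem 2(c), $\mathfrak R_n\to0$, so the displayed rate fails. ∎

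**Proof of Corollary 6(a).** The case $\ell=\infty$ follows from Corollary 5, so suppose $\ell<\infty$. For a partition into $m\ge\ell$ blocks, independence gives $\prod_i\pi(B_i^c)=\pi_{\rm cc}^{m-1}$. Hence

$$
\min_i\pi(B_i^c)\le\pi_{\rm cc}^{1-1/m}\le\pi_{\rm cc}^{1-1/\ell}.
$$

Thus $\pi_F\le\pi_{\rm cc}^{1-1/\ell}$, and Theorem 3 gives the lower bound.

For the upper bound, fix a representation with $\ell$ frequencies. Give coordinate $j$ the weight $\log(1/q_j)$, and assign the coordinates one at a time to a currently lightest block. The final block weights differ by at most $\log(1/q_{\min})$. So $\pi(B_i^c)\ge q_{\min}\pi_{\rm cc}^{1-1/\ell}$ for every $i$, and

$$
\pi_{\mathbf D+K}\ge q_{\min}^{K'}\,\pi_{\rm cc}^{1-1/\ell},\qquad K'=1+K+\max_iD_i.
$$

Apply Theorem 2(c) with $\varepsilon/2$. ∎

**Proof of Corollary 6(b).** Put $r=d/\ell$. Equal blocks give $\pi_{(1,\ldots,1)}\ge q^{d-r+1}$. The upper bound follows from Theorem 2(b) and $\mathfrak R_n\le R^2$.

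For the lower bound we add a sign coordinate, as Ray Choudhury et al. (2026) do. The family $\{B\subseteq[d-1]:|B|\ge r\}$ is blind, because $\ell$ disjoint sets of size $r$ do not fit in $[d-1]$. Let $p$ be the $(d-1)$-fold product of the univariate density from the proof of Theorem 3. Fix $\theta\in\mathbb R^{d-1}$ with nonzero coordinates and norm less than $R$. For small $\delta>0$, Theorem 4 gives densities $p_\pm$ for the regression functions $F(x^\top\theta\pm\delta d^{-1/2})$.

Define hypothesis $\omega\in\{-1,1\}$ as follows. Draw a fair sign $\tau$, set $X_d=\tau d^{-1/2}$, draw $X_{[d-1]}\sim p_{\omega\tau}$, and use the parameter $(\theta,\omega\delta)$. For small $\delta$, both models lie in the class, and their likelihood ratio is within $C\delta$ of one.

The observed laws agree by symmetry when $X_d$ is missing. They agree by Theorem 4 when at least $r$ other coordinates are missing. Every remaining mask reveals at least $d-r+1$ coordinates, so these masks have total probability at most $2^dq^{d-r+1}$. The two-point argument in the proof of Theorem 3 now applies. ∎

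## 5 Discussion

The exponential structure behind assumption-lean logistic regression is necessary for improving on the complete-case rate in fixed dimension. Such an improvement is possible only for ratios of exponential polynomials, and a link that needs $\ell$ exponentials saves a fraction $1/\ell$ of the exponent. For study design, a questionnaire that never asks one respondent every question can identify a logistic model. It cannot in general identify a probit model without further assumptions on the covariates.

Three questions remain. The first is the dependence on $d$ of the constant in Theorem 3, which our compactness argument leaves unspecified. Some decay is unavoidable, as the high-dimensional logistic upper bound of Ray Choudhury et al. (2026) shows. An effective version of Proposition 8 would also quantify the width of the probit identified set.

The second is the gap of $K$ coordinates between Theorems 2 and 3. We closed it for all links of infinite rank and in the setting of Corollary 6(b), but not in general.

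The third concerns links that are only piecewise analytic, such as the Laplace distribution function. These can have different representations on different intervals, and our classification does not cover them.

## Appendix A: Proof of Theorem 2(c)

Part (b) covers regular representations, so suppose that the representation is not regular. Let $\mathcal S$ consist of all subsets of the sets $B_i^c\cup T$ with $|T|\le D_i+K$. Every $S\in\mathcal S$ has $\pi(S)\ge\pi_{\mathbf D+K}$, and $\mathcal S$ contains all sets of size at most $K$.

**Identification.** Suppose that two models $(P,\theta)$ and $(P',\theta')$ in the class give the same law to $(Y,X_S)$ for every $S\in\mathcal S$. Denote their expectations by $\mathbb E$ and $\mathbb E'$, and put $s=X^\top\theta$ and $s'=X^\top\theta'$. The two models agree on polynomials in $X$ of degree at most $K$.

By (6), $\mathbb E'\psi_\theta=\mathbb E\psi_\theta=0$. The identity (9) and the bound $w_\theta\ge\zeta(s)^2/2$ then give

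$$
\mathbb E'[\zeta(s)^2(s-s')^2]=0.
$$

Symmetrically, $\mathbb E[\zeta(s')^2(s-s')^2]=0$. Both integrands are polynomials of degree at most $K$, so both vanish almost surely under both models. Hence, on the event $s\ne s'$, both $s$ and $s'$ are roots of $\zeta$.

Let $J$ be a polynomial of degree at most $\deg\zeta$ that agrees with $F$ at those roots. Then

$$
\begin{aligned}
\mathbb E[(s-s')F(s)]&=\mathbb E[(s-s')Y]=\mathbb E'[(s-s')Y]\\
&=\mathbb E'[(s-s')J(s')]=\mathbb E[(s-s')J(s')]=\mathbb E[(s-s')F(s')].
\end{aligned}
$$

Since $F$ is strictly increasing, $s=s'$ almost surely under $P$. The second-moment condition gives $\theta=\theta'$.

**Estimation.** The class $\mathcal P_\mu\times\Theta_R$ is compact when laws carry the weak topology. Consider the moments $\mathbb E[Y^aX^\beta]$ with $a\in\{0,1\}$ and $\operatorname{supp}(\beta)\in\mathcal S$. They are continuous on the class and determine the laws of $(Y,X_S)$ for $S\in\mathcal S$, so they determine $\theta$.

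Pairs of models with $\|\theta-\theta'\|^2\ge\varepsilon$ form a compact set. There are therefore finitely many of these moments, and some $\eta>0$, such that every such pair differs by more than $4\eta$ in at least one of them.

Estimate these moments by inverse probability weighting. Each estimate is unbiased, with variance at most $1/(n\pi_{\mathbf D+K})$. Round the estimates to the nearest multiples of $\eta$. Output the parameter of a model whose moments are within $2\eta$ of all rounded values, or zero if there is none. The rounding makes this choice measurable.

If every estimate is accurate to $\eta$, the true model qualifies and the squared error is less than $\varepsilon$. By Chebyshev's inequality, this fails with probability at most $C_\varepsilon/(n\pi_{\mathbf D+K})$, and the loss is always at most $4R^2$. There are finitely many partitions, so $C_\varepsilon$ can be chosen independently of the mask law. ∎

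## Appendix B: Proof of Lemma 1

**Finite ranks.** A single frequency cancels from $G/H$, so a link has rank one exactly when it is rational.

For the other cases we use a classical observation, often attributed to Hajós: a nonzero polynomial with a root $u_0\ne0$ of multiplicity $a$ has at least $a+1$ nonzero coefficients. Indeed, suppose it equals $\sum_{k=1}^mb_ku^{n_k}$ with distinct $n_k$ and $m\le a$. Applying $(u\,\mathrm d/\mathrm du)^j$ at $u_0$, for $0\le j<m$, gives a Vandermonde system that forces every $b_k$ to vanish.

It follows that, for $c\ne0$ and any nonzero exponential polynomial $E$, the product $(e^{cs}-u_0)^aE(s)$ has at least $a+1$ frequencies. To see this, group the terms of $E$ by their power of $s$ and by their frequency modulo $c\mathbb Z$. Each group has the form $s^ke^{\gamma s}g(e^{cs})$ for a polynomial $g$. Multiplication by $(e^{cs}-u_0)^a$ acts separately on the groups, and the observation applies to any nonzero one.

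For $F=\sigma^a$ with integer $a\ge1$, every representation satisfies $H=(1+e^{-s})^aG$, so it has at least $a+1$ frequencies. The choice $H=(1+e^s)^a$ and $G=e^{as}$ attains this number, and is positive of type $(0,\ldots,0)$. The angular link equals $(e^{\mathrm is}+\mathrm i)^2e^{-\mathrm is}/(4\mathrm i)$. Thus $G=HF$ has at least three frequencies, and $H=1$ attains three.

**Infinite ranks.** A link of finite rank extends meromorphically to $\mathbb C$. If the extension is entire, Hadamard's factorization theorem shows that it has order at most one, being a quotient of entire functions of order at most one.

The probit link is entire of order two, and the complementary log-log link $1-\exp(-e^s)$ is entire of infinite order. For non-integer $a$, the link $\sigma^a$ has a branch point at $\mathrm i\pi$. None of these has finite rank.

Finally, a Student-$t$ link has $F'(s)\propto(1+s^2/\nu)^{-(\nu+1)/2}$. If $F$ were meromorphic, then $(\nu+1)/2$ would be an integer. In that case $F'$ is rational with one pole in the upper half-plane, and $\int_{\mathbb R}F'=1$ shows that its residue there is $1/(2\pi\mathrm i)$. This is impossible, since the derivative of a meromorphic function has zero residue at every pole. ∎
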